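# Strong Convergence of Hybrid Projection Algorithms for Equilibrium Problems and Variational Inequality Problems with Nonconvex Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate common solutions of an equilibrium problem, a variational inequality and a fixed point problem in a 2-uniformly convex and uniformly smooth Banach space. The usual monotonicity, inverse strong monotonicity and quasi-$\phi$-nonexpansiveness are required only up to the square of a known compact seminorm. The fixed point mapping is closed and may have compact sets as values, with no endpoint condition. The solution set is assumed nonempty, but it need not be convex. We give a hybrid algorithm, with nonconvex subproblems solved globally, which converges strongly from every initial point. Its limit is a solution that is nearest to the initial point within a prescribed tolerance, and it is the generalized projection when the solution set is convex. For deterministic methods based on evaluations of the data, neither the tolerance nor the two compactness assumptions can be removed.

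**Key words:** Strong convergence; Equilibrium problem; Variational inequality; Set-valued mapping; Compact seminorm.

## 1 Introduction and Preliminaries

Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space, $C\subset E$ is nonempty, closed and convex, and $B(a,\rho)$ is the closed ball with centre $a$ and radius $\rho$. The normalized duality mapping $J$ is a homeomorphism of $E$ onto $E^*$. The functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$\phi(v,x)=\phi(v,y)+\phi(y,x)+2\langle v-y,Jy-Jx\rangle. \tag{1.1}$$
We fix $\mu>0$ such that
$$\phi(x,y)\ge\mu\|x-y\|^2,\quad\forall x,y\in E. \tag{1.2}$$
If $\|x-y\|\le(2/c^2)\|Jx-Jy\|$ on $E$, as in [9, Lemma 8], then $\mu=c^2/2$ is admissible. Indeed, $\frac12\|\cdot\|^2$ has a $(2/c^2)$-Lipschitz gradient on $E^*$, so its conjugate is $(c^2/2)$-strongly convex. For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$.

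For $A:C\to E^*$ and $f:C\times C\to\mathbb R$, put
$$VI(C,A)=\{w\in C:\langle v-w,Aw\rangle\ge0\ \ \forall v\in C\},\qquad EP(f)=\{w\in C:f(w,v)\ge0\ \ \forall v\in C\}.$$
For a possibly set-valued mapping $T$, put $F(T)=\{w\in C:w\in Tw\}$. We look for a point of
$$\Omega=F(T)\cap EP(f)\cap VI(C,A).$$
The customary conditions on $f$ are the following, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Qin, Cho and Kang treated this problem with a shrinking projection scheme of the type introduced in [17].

**Theorem 1** ([9, Theorem 4]). *Let $f$ satisfy (A1)–(A4). Let $A$ be $\alpha$-inverse-strongly monotone, with $\|Ax\|\le\|Ax-Aw\|$ for $x\in C$ and $w\in VI(C,A)$. Let $T:C\to C$ be closed, with $\phi(w,Tx)\le\phi(w,x)$ for $x\in C$ and $w\in F(T)$. Suppose that $\Omega\ne\emptyset$, $\inf r_n>0$ and $0<\beta\le\lambda_n\le c^2\alpha/2$. Take $x_0\in E$, $C_1=C$ and*
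$$\begin{cases}x_n=\Pi_{C_n}x_0,\quad y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\quad z_n=Ty_n,\\ u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jz_n\rangle\ge0\quad\forall y\in C,\\ C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\phi(v,z_n)\le\phi(v,y_n)\le\phi(v,x_n)\}.\end{cases}$$
*Then $x_n\to\Pi_\Omega x_0$.*

Results of this kind have since been extended in several directions. Nakajo [6] showed how to dispense with the condition $\|Ax\|\le\|Ax-Aw\|$. Countable systems with monotone data are treated by Uba [18]. The methods of [4, 16, 19] do without monotonicity, but they require a solution of the dual (Minty) problem.

For set-valued $T$, the obstacle has been the *endpoint condition* $Tw=\{w\}$ for $w\in F(T)$. It is assumed in [15], and it follows from the definition of relative nonexpansiveness used in Banach spaces in [5]. Shahzad and Zegeye [13] instead impose their hypotheses on the mapping that sends $x$ to its nearest points in $Tx$, which has the endpoint property. The iteration of Sastry and Babu [12] avoids the condition, but it uses a fixed point known in advance. An example of Pietramala [7] shows that Browder's approximation theorem does not carry over to set-valued mappings.

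These convergence proofs rest on inequalities that confine a fixed set of solutions to a half-space at every step. Our aim is to treat problems for which no such half-spaces are available.

**Definition 1.** A seminorm $|\cdot|$ on $E$ is *compact* if $x_n\rightharpoonup0$ implies $|x_n|\to0$.

Examples are the zero seminorm, $|x|=\|Kx\|$ with $K$ a compact linear operator, and every seminorm in finite dimension. We fix a compact seminorm and a number $M\ge0$ with $|x|\le M\|x\|$. Our hypotheses are as follows.

(H1) Each $Tx$, $x\in C$, is a nonempty compact subset of $C$, and
$$\min_{z\in Tx}\phi(w,z)\le\phi(w,x)+|w-x|^2,\quad\forall x\in C,\ w\in F(T).$$
Moreover, $T$ is closed in the sense that $x_n\to x$, $z_n\in Tx_n$ and $z_n\to x$ imply $x\in Tx$.

(H2) For some $\alpha>0$,
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2-|x-y|^2,\quad\forall x,y\in C.$$

(H3) $f$ satisfies (A1), (A3), (A4) and $f(x,y)+f(y,x)\le|x-y|^2$ for all $x,y\in C$.

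With the zero seminorm these contain the hypotheses of Theorem 1. Condition (H2) is an inequality of Gårding type, and it implies that $A$ is Lipschitz. It holds, for instance, for $Ax=\sin x$ on $\mathbb R$, where $VI(\mathbb R,A)=\pi\mathbb Z$ and the dual problem has no solution. Condition (H1) holds for every compact-valued nonexpansive mapping in a Hilbert space.

In this paper we prove strong convergence under (H1)–(H3) and $\Omega\neq\emptyset$, and we show that the result is sharp in three respects. To our knowledge it is new even for one compact-valued nonexpansive mapping in a Hilbert space.

Two ideas are borrowed. Nonconvex outer approximations are familiar from global optimization [3, 8], where they give cluster points on compact domains. To make the whole sequence converge, we use nested balls, each revised only finitely often. This adapts the finite injury argument of computability theory [14].

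We need the following lemmas.

**Lemma 1** ([1]). *Let $K\subset E$ be nonempty, closed and convex, and let $y=\Pi_Kx$. For every $v\in K$, we have $\langle v-y,Jy-Jx\rangle\ge0$ and $\phi(v,y)+\phi(y,x)\le\phi(v,x)$.*

**Lemma 2** ([11]; see [9, Lemma 5]). *If $f$ satisfies (A1)–(A4), $r>0$ and $z\in E$, then some $u\in C$ satisfies*
$$f(u,y)+\tfrac1r\langle y-u,Ju-Jz\rangle\ge0,\quad\forall y\in C. \tag{1.3}$$

**Lemma 3.** *Assume (H1)–(H3).*

(1) *If $r>0$, $2M^2r\le\mu$ and $z\in E$, then (1.3) has a solution $u\in C$.*

(2) $EP(f)=\{p\in C:f(y,p)\le|y-p|^2\ \ \forall y\in C\}$.

(3) *$\Omega$ is closed.*

*Proof.* (1) Put $\tilde f(u,y)=f(u,y)+\frac1{2r}\langle y-u,Ju-Jz\rangle$. By (1.2), $\langle u-y,Ju-Jy\rangle=\frac12(\phi(u,y)+\phi(y,u))\ge\mu\|u-y\|^2$. Hence
$$\tilde f(u,y)+\tilde f(y,u)\le\Big(M^2-\frac{\mu}{2r}\Big)\|u-y\|^2\le0.$$
Thus $\tilde f$ satisfies (A1)–(A4), and Lemma 2 applies to $\tilde f$ and $2r$.

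(2) The inclusion $\subset$ follows from (H3). Conversely, let $p$ belong to the right-hand side, let $y\in C$, and put $y_t=ty+(1-t)p$ for $0<t<1$. Then
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)t^2|y-p|^2.$$
Dividing by $t$ and using (A3) gives $f(p,y)\ge0$.

(3) The set $EP(f)$ is closed by (2) and (A4), $VI(C,A)$ is closed because $A$ is continuous, and $F(T)$ is closed by (H1). □

Both of our algorithms are built from one step. Choose $\beta>0$ and parameters with
$$\beta\le\lambda_n\le2\mu\alpha,\qquad r_n\ge\beta,\qquad4M^2r_n\le\mu,\qquad0\le e_n\to0. \tag{1.4}$$
Put $C_1=C$. Given a *trial point* $q_n\in C$, compute
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jq_n-\lambda_nAq_n),\\ z_n\in Ty_n\ \text{ with }\ \|z_n-y_n\|=\operatorname{dist}(y_n,Ty_n),\\ u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jz_n\rangle\ge0\quad\forall y\in C.\end{cases} \tag{1.5}$$
Let $g_n=\max\{g_n^1,g_n^2,g_n^3\}$, where
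$$\begin{aligned}g_n^1(v)&=\phi(v,y_n)-\phi(v,q_n)-2\lambda_n|v-q_n|^2,\\ g_n^2(v)&=\min_{z\in Ty_n}\phi(v,z)-\phi(v,y_n)-|v-y_n|^2,\\ g_n^3(v)&=\phi(v,u_n)-\phi(v,z_n)-2r_n|v-u_n|^2.\end{aligned}$$
Finally, choose a weakly sequentially closed set $D_n$ and define $C_{n+1}$ by
$$\{v\in C:g_n(v)\le0\}\subset D_n\subset\{v\in C:g_n(v)\le e_n\},\qquad C_{n+1}=C_n\cap D_n. \tag{1.6}$$
By part (1) of the next lemma, the choice $D_n=\{v\in C:g_n(v)\le0\}$ is always allowed.

**Lemma 4.** *Assume (H1)–(H3) and (1.4), and let the trial points be arbitrary.*

(1) *Each $g_n$ is weakly sequentially continuous.*

(2) *$\Omega\subset C_n$ for all $n$.*

(3) *If $p\in\bigcap_nC_n$ and a subsequence of $\{q_n\}$ converges strongly to $p$, then $p\in\Omega$.*

*Proof.* (1) We have $\phi(v,b)-\phi(v,a)=2\langle v,Ja-Jb\rangle+\|b\|^2-\|a\|^2$. If $v_j\rightharpoonup v$, then $\langle v_j-v,\xi\rangle\to0$ uniformly for $\xi$ in the compact set $J(Ty_n)$. Also $|v_j-a|\to|v-a|$ for each $a$. The assertion follows.

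(2) Let $w\in\Omega$. Lemma 1 gives
$$\langle v-y_n,Jy_n-Jq_n+\lambda_nAq_n\rangle\ge0,\quad\forall v\in C. \tag{1.7}$$
Taking $v=w$ and using (1.1), we get
$$\phi(w,y_n)\le\phi(w,q_n)-\phi(y_n,q_n)+2\lambda_n\langle w-y_n,Aq_n\rangle.$$
Put $\Delta=Aq_n-Aw$. Since $\langle w-y_n,Aw\rangle\le0$, condition (H2) yields
$$\langle w-y_n,Aq_n\rangle\le|w-q_n|^2-\alpha\|\Delta\|^2+\|q_n-y_n\|\|\Delta\|\le|w-q_n|^2+\frac{\|q_n-y_n\|^2}{4\alpha}.$$
By (1.2) and $\lambda_n\le2\mu\alpha$, it follows that $g_n^1(w)\le0$.

The inequality $g_n^2(w)\le0$ is (H1). Finally, $f(w,u_n)\ge0$ gives $f(u_n,w)\le|w-u_n|^2$, so
$$\langle w-u_n,Ju_n-Jz_n\rangle\ge-r_n|w-u_n|^2.$$
By (1.1), $g_n^3(w)\le0$. Thus $w\in D_n$ for every $n$.

(3) All limits are taken along the subsequence. We use $g_n(p)\le e_n$ three times. First,
$$\mu\|p-y_n\|^2\le\phi(p,q_n)+2\lambda_n|p-q_n|^2+e_n\to0.$$
Second,
$$\mu\operatorname{dist}(p,Ty_n)^2\le\phi(p,y_n)+|p-y_n|^2+e_n\to0.$$
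Hence $\operatorname{dist}(y_n,Ty_n)\to0$ and $z_n\to p$, so $p\in Tp$. Third, since $2r_nM^2\le\mu/2$,
$$\tfrac\mu2\|p-u_n\|^2\le\phi(p,z_n)+e_n\to0.$$

Divide (1.7) by $\lambda_n\ge\beta$ and pass to the limit. This gives $p\in VI(C,A)$. For $y\in C$, (H3) and (1.5) give
$$f(y,u_n)\le|y-u_n|^2+\tfrac1{r_n}\langle y-u_n,Ju_n-Jz_n\rangle.$$
By (A4), $f(y,p)\le|y-p|^2$. Lemma 3(2) shows that $p\in EP(f)$. □

Fix $x_0\in E$, and write $\psi=\phi(\cdot,x_0)$ and $C_\infty=\bigcap_nC_n$. The function $\psi$ is continuous, convex and coercive. It therefore attains its minimum on every nonempty weakly sequentially closed set.

**Lemma 5.** *In the setting of Lemma 4, let $K\subset E$ be closed and convex, and let $N\subset\mathbb N$ be infinite. For $n\in N$, let $b_n$ minimize $\psi$ on $C_n\cap K$, and suppose that $\sup_{n\in N}\psi(b_n)<\infty$. Then a subsequence of $\{b_n\}$ converges strongly to a minimizer $b$ of $\psi$ on $C_\infty\cap K$. If $b_n=q_n$ for all $n\in N$, then $b\in\Omega$.*

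*Proof.* Along a subsequence, $b_n\rightharpoonup b$. The sets $C_m\cap K$ are decreasing and weakly sequentially closed, so $b\in C_\infty\cap K$. Along this subsequence,
$$\psi(b)\le\liminf\psi(b_n)\le\limsup\psi(b_n)\le\inf_{C_\infty\cap K}\psi\le\psi(b).$$
Hence $\psi(b_n)\to\psi(b)$, and therefore $\|b_n\|\to\|b\|$. Uniform convexity gives $b_n\to b$. The last assertion is Lemma 4(3). □

## 2 Main Results

Fix $\varepsilon>0$ and numbers $\rho_k>0$ with $\mu\sum_k\rho_k^2\le\varepsilon$. Fix also integers $k(n)\in\{1,\dots,n\}$ that take every positive integer value infinitely often.

**Algorithm.** Take $x_0\in E$ and $C_1=C$. At step $n\ge1$, put $R_n^0=E$ and proceed as follows.

(i) For $k=1,\dots,n$ in turn, define a centre $a_n^k$ and a set $R_n^k$. Level $k$ is *kept*, which means $a_n^k=a_{n-1}^k$, if $k<n$, all lower levels were kept at this step, and
$$\text{some }v\in C_n\cap R_n^{k-1}\cap B(a_{n-1}^k,\rho_k)\ \text{ satisfies }\ \psi(v)\le\psi(a_{n-1}^k)+\mu\rho_k^2. \tag{2.1}$$
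Otherwise level $k$ is *renewed*, which means that $a_n^k$ is a minimizer of $\psi$ on $C_n\cap R_n^{k-1}$. In both cases, put
$$R_n^k=R_n^{k-1}\cap B(a_n^k,2\rho_k).$$

(ii) Put $x_n=a_n^n$.

(iii) With $k=k(n)$, let $q_n$ minimize $\psi$ on $C_n\cap R_n^{k-1}\cap B(a_n^k,\rho_k)$. Compute $C_{n+1}$ by (1.5) and (1.6).

Each step uses one value of $A$, one value of $T$ and one resolvent of $f$.

**Theorem 2.** *Let $C$ be a nonempty closed convex subset of a 2-uniformly convex and uniformly smooth Banach space $E$. Assume (H1)–(H3), (1.4) and $\Omega\ne\emptyset$. For every $x_0\in E$, the algorithm is well defined, and $\{x_n\}$ converges strongly to a point $p\in\Omega$ with*
$$\phi(p,x_0)\le\inf_{w\in\Omega}\phi(w,x_0)+\varepsilon. \tag{2.2}$$
*If $\Omega$ is convex, then $p=\Pi_\Omega x_0$.*

*Proof.* First, we check that all the minimizations are over nonempty sets. By Lemma 4, $C_n\cap R_n^0\supset\Omega\neq\emptyset$. Suppose that $C_n\cap R_n^{k-1}\ne\emptyset$. Whether level $k$ is kept or renewed,
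$$\text{some }v\in C_n\cap R_n^{k-1}\cap B(a_n^k,\rho_k)\ \text{ satisfies }\ \psi(v)\le\psi(a_n^k)+\mu\rho_k^2. \tag{2.3}$$
In the first case this is (2.1), and in the second we take $v=a_n^k$. Hence $C_n\cap R_n^k\ne\emptyset$, and by induction the algorithm is well defined.

Next, put $R^0=E$. We prove the following statements by induction on $k\ge1$.

(a) Level $k$ is renewed only finitely often. Thus $a_n^k=a^k$ and $R_n^k=R^k$ for large $n$, where $R^k=R^{k-1}\cap B(a^k,2\rho_k)$.

(b) There is $w^k\in\Omega\cap R^{k-1}\cap B(a^k,\rho_k)$ with
$$\psi(w^k)\le\inf_{\Omega\cap R^{k-1}}\psi+\mu\rho_k^2. \tag{2.4}$$

Assume (a) and (b) for all lower levels. Then $\Omega\cap R^{k-1}\ne\emptyset$, and there is $n_0>k$ such that all lower levels are kept at every step $n\ge n_0$.

Suppose that level $k$ is renewed at infinitely many steps $n\ge n_0$. At these steps, $a_n^k$ minimizes $\psi$ on $C_n\cap R^{k-1}$, and $\psi(a_n^k)\le\inf_{\Omega\cap R^{k-1}}\psi<\infty$. By Lemma 5, a subsequence of these centres converges strongly to some $b\in C_\infty\cap R^{k-1}$. So there is a renewal step $n\ge n_0$ with
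$$\|b-a_n^k\|\le\rho_k,\qquad\psi(b)\le\psi(a_n^k)+\mu\rho_k^2.$$
Then $v=b$ satisfies (2.1) at every later step, and level $k$ is never renewed again. This contradiction proves (a).

Level $k$ is renewed at step $k$, so it has a last renewal step $m$. No lower level is renewed after step $m$, because that would force a renewal of level $k$. Hence $R_m^{k-1}=R^{k-1}$, and $a^k$ minimizes $\psi$ on $C_m\cap R^{k-1}$. In particular,
$$\psi(a^k)\le\inf_{\Omega\cap R^{k-1}}\psi. \tag{2.5}$$
Let $K=R^{k-1}\cap B(a^k,\rho_k)$. For the infinitely many $n\ge m$ with $k(n)=k$, the point $q_n$ minimizes $\psi$ on $C_n\cap K$. By (2.3), $\psi(q_n)\le\psi(a^k)+\mu\rho_k^2$. Lemma 5 gives $w^k\in\Omega\cap K$ with $\psi(w^k)\le\psi(a^k)+\mu\rho_k^2$. Together with (2.5), this proves (b).

Next, we show that $\{x_n\}$ converges. The sets $R^k$ are closed and decreasing, $w^k\in R^k$, and $\operatorname{diam}R^k\le4\rho_k\to0$. So they have exactly one common point $p$, and $w^k\to p$. Since $\Omega$ is closed, $p\in\Omega$. For fixed $k$ and all large $n$,
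$$x_n\in R_n^{n-1}\subset R_n^k=R^k.$$
Hence $\limsup_n\|x_n-p\|\le4\rho_k$ for every $k$, that is, $x_n\to p$.

By (2.4), $\psi(w^1)\le\inf_\Omega\psi+\mu\rho_1^2$. For $k\ge2$, we have $w^{k-1}\in\Omega\cap R^{k-1}$, so $\psi(w^k)\le\psi(w^{k-1})+\mu\rho_k^2$. Summing and letting $k\to\infty$ gives (2.2).

Finally, let $\Omega$ be convex and put $p^*=\Pi_\Omega x_0$. Clearly $p^*\in R^0$. If $p^*\in R^{k-1}$, then (1.2), Lemma 1 and (2.4) give
$$\mu\|w^k-p^*\|^2\le\psi(w^k)-\psi(p^*)\le\mu\rho_k^2.$$
Thus $\|p^*-a^k\|\le2\rho_k$, and $p^*\in R^k$. By induction $p^*$ lies in every $R^k$, so $p^*=p$. □

If the nearest solution is unique, the balls are unnecessary. Let $P(x_0)$ denote the set of minimizers of $\phi(\cdot,x_0)$ on $\Omega$.

**Theorem 3.** *Under the assumptions of Theorem 2, let $x_n$ be any minimizer of $\phi(\cdot,x_0)$ on $C_n$, and compute $C_{n+1}$ by (1.5) and (1.6) with $q_n=x_n$. Then $P(x_0)\ne\emptyset$ and $\operatorname{dist}(x_n,P(x_0))\to0$. In particular, $\{x_n\}$ converges strongly whenever $P(x_0)$ is a singleton. This is the case for all $x_0$ in a dense $G_\delta$ subset of $E$, and for every $x_0$ if $\Omega$ is convex.*

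*Proof.* We have $\psi(x_n)\le\inf_\Omega\psi$. By Lemma 5 with $K=E$, every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $\Omega$ that minimizes $\psi$ on $C_\infty\supset\Omega$. Such a point belongs to $P(x_0)$. This proves the first assertion.

The function $m(\xi)=\sup_{w\in\Omega}(2\langle w,\xi\rangle-\|w\|^2)$ is convex and continuous on $E^*$, and $2P(x_0)\subset\partial m(Jx_0)$. By Asplund's theorem [2], a continuous convex function on $E^*$ is Fréchet differentiable on a dense $G_\delta$ set. Since $J$ is a homeomorphism, $P(x_0)$ is a singleton for all $x_0$ in a dense $G_\delta$ subset of $E$. The convex case is immediate. □

*Remark 1.* Take the zero seminorm, $e_n=0$ and a single-valued $T$. Then $\Omega$ is convex, and the scheme of Theorem 3 is exactly that of Theorem 1. Theorems 2 and 3 therefore extend Theorem 1 in the following respects.

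(a) The three inequalities on $T$, $A$ and $f$ need only hold up to the square of a compact seminorm. No dual solution is required.

(b) The mapping $T$ may be set-valued. The inequality is required for just one point of $Tx$, which may depend on the fixed point, so there is no endpoint condition.

(c) The restriction $\|Ax\|\le\|Ax-Aw\|$ is absent, as in [6], and step sizes up to $c^2\alpha$ are allowed.

*Remark 2.* The price of this generality is that the seminorm must be known and the subproblems are nonconvex. We claim no complexity bound.

If $C$ is bounded and $e_n>0$, the subproblems can be reduced to finitely many convex ones. By Lemma 4(1) and the Eberlein–Šmulian theorem, $\{v\in C:g_n(v)\le0\}$ and $\{v\in C:g_n(v)\ge e_n\}$ are disjoint weakly compact sets. Cover the first by finitely many weak neighbourhoods that miss the second, each a finite intersection of closed half-spaces. Their union, intersected with $C$, is an admissible $D_n$. Each minimization then selects the best of finitely many generalized projections onto closed convex sets.

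We now show that the tolerance and both compactness assumptions are needed. Let $X$ be a real Hilbert space with closed unit ball $Q$, and put
$$E=X\times\mathbb R,\quad C=Q\times[0,2],\quad A(s,t)=(0,t),\quad f=0,\quad x_0=0.$$
Let $\mathcal H$ be the set of 1-Lipschitz functions $h:Q\to[0,2]$ that have a zero. For $h\in\mathcal H$, define
$$T_h(s,t)=Q\times\{h(s)\},\qquad S_h(s,t)=(s,h(s)).$$
For either mapping, $\Omega=h^{-1}(0)\times\{0\}$.

The mapping $T_h$ has bounded closed convex values and is nonexpansive in the Hausdorff metric. It satisfies (H1) with the zero seminorm, except possibly for the compactness of its values. The mapping $S_h$ satisfies (H1) with $|\cdot|=\|\cdot\|$, except that this seminorm may fail to be compact. For $X=\mathbb R$, both satisfy all our hypotheses.

By a *method* we mean a deterministic rule which, at step $n$ and from the earlier answers alone, chooses a point $x_n\in E$ and a point of $C$ at which the mapping is evaluated. For both families, an evaluation amounts to learning one value of $h$.

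**Theorem 4.** *The following statements hold for each of the families $\{T_h\}$ and $\{S_h\}$.*

(1) *Let $X=\mathbb R$. No method produces, for every $h\in\mathcal H$, a convergent sequence whose limit is the point of $\Omega$ nearest to $x_0$ whenever that point is unique.*

(2) *Let $X$ be infinite-dimensional. No method produces, for every $h\in\mathcal H$, a sequence converging even weakly to a point of $\Omega$.*

*Proof.* Suppose that such a method exists. We construct $h$ while the method runs. At each moment we hold a function $h\in\mathcal H$ with zero set $Z$ that agrees with all the answers given so far, and these answers are positive. Initially $h=0$ and $Z=Q$.

We may always *pass to* a nonempty closed set $Z'\subset Z$. To do so, replace $h$ by
$$\max\{h,\ \eta\operatorname{dist}(\cdot,Z')\},$$
where $0<\eta\le1$ and $2\eta$ does not exceed any earlier answer. The new function has zero set $Z'$ and leaves the earlier answers unchanged. Before answering a query at $s\in Q$, we pass to a set not containing $s$.

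The successive functions increase to a 1-Lipschitz function that agrees with every answer. Its zero set $Z_\infty$ is the intersection of the successive sets $Z$. If $Z_\infty\ne\emptyset$, this function belongs to $\mathcal H$, and the run we have constructed is the run of the method on it.

Fix a unit vector $e\in X$ and put $\ell(s,t)=\langle s,e\rangle$. We divide the run into phases with alternating signs $\tau=\pm1$. A phase of sign $\tau$ ends after its first step with $\tau\ell(x_n)>1/4$. We shall arrange two properties:

- $Z_\infty\ne\emptyset$ in all cases;
- if a phase of sign $\tau$ never ends, then the required limit of $\{x_n\}$ satisfies $\tau\ell\ge1/2$.

The second property forces every phase to end. Then $\{\ell(x_n)\}$ diverges, although the limit function belongs to $\mathcal H$. This is the desired contradiction.

(1) Take $e=1$. Each phase starts with a nondegenerate closed interval $I\subset[1/2,1]$ such that $I\cup(-I)\subset Z$. Initially $I=[1/2,1]$. Let $I'$ and $I''$ be its left and right closed thirds, and pass to
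$$Z=\tau I'\cup I''\cup(-I'').$$
At a query $s$, shrink $I'$ and $I''$ to nondegenerate closed subintervals containing neither $s$ nor $-s$, and pass to the corresponding $Z$. The next phase starts with the current $I''$ as $I$.

By compactness, $Z_\infty\ne\emptyset$. If a phase never ends, then $Z_\infty$ has exactly one point of least absolute value, and this point lies in $\tau[1/2,1]$. Both properties hold.

(2) Each phase starts with closed balls $B_1,B_{-1}\subset Z$ of positive radius, with $B_{\pm1}\subset B(\pm\frac34e,\frac14)$. In a phase of sign $\tau$, choose closed balls $U_1,U_2,\dots\subset B_{-\tau}$ of positive radius whose mutual distances are bounded away from zero. This is possible because $X$ is infinite-dimensional. Pass to the closed set
$$Z=B_\tau\cup\bigcup_jU_j.$$
At a query $s$, shrink $B_\tau$ to a closed ball of positive radius not containing $s$. Delete the ball $U_j$ containing $s$, if there is one, and also the remaining $U_j$ of least index. Pass to the corresponding $Z$. When the phase ends, take one of the remaining $U_j$ as the new $B_{-\tau}$.

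If every phase ends, the nested balls $B_1$ at the starts of the phases have a common point by weak compactness, and this point lies in $Z_\infty$. If a phase never ends, every $U_j$ is eventually deleted. Then $Z_\infty$ is the nonempty intersection of the nested balls $B_\tau$, on which $\tau\langle\cdot,e\rangle\ge1/2$. Again both properties hold. □

We close with three consequences of Theorem 2.

**Corollary 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $T$ map the points of $C$ to nonempty compact subsets of $C$. Assume that $T$ is nonexpansive in the Hausdorff metric and that $F(T)\ne\emptyset$. Run the algorithm with $\mu=1$ and*
$$C_{n+1}=\{v\in C_n:\operatorname{dist}(v,Tq_n)\le\|v-q_n\|\}.$$
*Then $\{x_n\}$ converges strongly to a point $p\in F(T)$ with $\|p-x_0\|^2\le\operatorname{dist}(x_0,F(T))^2+\varepsilon$. If $F(T)$ is convex, then $p$ is the metric projection of $x_0$ onto $F(T)$.*

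*Proof.* For $w\in Tw$, we have $\operatorname{dist}(w,Tx)\le\|w-x\|$. If $x_n\to x$, $z_n\in Tx_n$ and $z_n\to x$, then $\operatorname{dist}(x,Tx)\le\|x-z_n\|+\|x_n-x\|\to0$. So (H1) holds with the zero seminorm. Apply Theorem 2 with $A=0$, $f=0$ and $e_n=0$. Here $y_n=q_n$ and $u_n=z_n$. □

**Corollary 2.** *Let $E$ and $C$ be as in Theorem 2, and let $A_0:C\to E^*$ be $\alpha_0$-inverse-strongly monotone. Let $K$ be a compact linear operator from $E$ into a Banach space $Y$, and let $G:Y\to Y^*$ be $L$-Lipschitz. Put $A=A_0+K^*GK$, and assume that $VI(C,A)\ne\emptyset$. Take $T=I$, $f=0$ and*
$$\alpha=\alpha_0/2,\qquad|x|^2=(L+\alpha_0L^2\|K\|^2)\|Kx\|^2.$$
*Then, under (1.4), the sequence generated by the algorithm converges strongly to a point of $VI(C,A)$ satisfying (2.2).*

*Proof.* Condition (H2) follows from the two inequalities
$$\langle x-y,Ax-Ay\rangle\ge\alpha_0\|A_0x-A_0y\|^2-L\|K(x-y)\|^2,$$
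$$\|Ax-Ay\|^2\le2\|A_0x-A_0y\|^2+2L^2\|K\|^2\|K(x-y)\|^2.\qquad\square$$

For example, let $U\subset\mathbb R^d$ be bounded and open, and let $K$ be the embedding of $H_0^1(U)$ into $L^2(U)$. Corollary 2 then covers every solvable obstacle problem for $Au=-\Delta u+g(u)$ with $g:\mathbb R\to\mathbb R$ Lipschitz. No sign or monotonicity condition on $g$ is needed.

**Corollary 3.** *Let $C$ be a nonempty closed convex subset of the Euclidean space $\mathbb R^d$. Let $A$ be $L$-Lipschitz, and let $T$ have nonempty compact values in $C$ and be $L$-Lipschitz in the Hausdorff metric. Let $f$ satisfy (A1), (A3), (A4) and $f(x,y)+f(y,x)\le L\|x-y\|^2$. If $\Omega\ne\emptyset$ and (1.4) holds with $\alpha=1$ and $|x|^2=(L+L^2)\|x\|^2$, then the conclusions of Theorems 2 and 3 hold.*

*Proof.* The seminorm is compact, and (H1)–(H3) follow directly from the stated bounds. □
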